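Claude

*Autonomous unpublished manuscript*

# RANDOM STEP-SIZES AND STRICT SADDLE AVOIDANCE IN DISTRIBUTED OPTIMIZATION WITH BOUNDED DELAYS

## ABSTRACT

Tsitsiklis and Athans gave a condition on step-sizes, couplings and delays under which an asynchronous gradient algorithm for an additive cost drives the gradient to zero. We keep their condition and obtain a second order conclusion. We assume that the cost is bounded below, its terms are twice continuously differentiable, and the timing of messages does not depend on the iterates. The step-sizes are independent random variables with densities, whose spread may be arbitrarily small. Then, from every initial point and with probability one, the Hessian at the limit (if there is one) is positive semidefinite on the components that ever move, and does not couple them to the others. In particular, strict saddle points are avoided once every component has moved.

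Two results on constant step-sizes explain the role of the randomness. For connected interaction structures, we find the threshold above which an open set of initial points can converge to a strict saddle. For analytic costs and recurrent synchronization, almost all step-sizes satisfying the original condition avoid strict saddles from almost every initial point.

## 1. Introduction

The subject of this paper is the kind of point at which an asynchronous distributed gradient algorithm comes to rest. Following [Tsitsiklis and Athans, 1983], we think of $M$ decision makers who share a cost $J$. The $i$-th one controls $x_i$ and adjusts it by

$$x_i(n+1)=x_i(n)-\gamma_i\, g_i(n), \tag{1.1}$$

where $g_i(n)$ is an estimate of $\partial J/\partial x_i$ assembled from delayed messages. The main theorem of that paper states that $\nabla J(x(n))\to0$ if the delay on each link is small compared with the inverse of the coupling across that link.

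For a nonconvex cost, this allows convergence to a *strict saddle point*, that is, a stationary point at which the Hessian has a negative eigenvalue. There are three familiar ways of trying to exclude this, and each has a price:

(1) One may choose the initial point at random. This works for the synchronous algorithm with a small step-size, but delays can map an open set of initial points onto trajectories that end at a saddle.

(2) One may also reduce the step-sizes or the delays. We will see that this gives up most of the tolerance of weakly coupled decision makers to infrequent communication.

(3) One may add noise to the decisions. This requires a perturbation mechanism, and the existing analyses are stated in terms of the largest delay in the system.

We therefore study another possibility: each decision maker's step-size fluctuates slightly. The direction of each adjustment is unchanged, as are the stationary points and the required communications. We show that any such fluctuation with a density, however small, yields a second order guarantee throughout the range of the 1983 theorem.

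## 2. General Properties and Known Conditions for Avoiding Saddle Points

First order convergence under bounded delays is well understood [Bertsekas and Tsitsiklis, 1989]. Rates for nonconvex costs appear in [Sun, Hannah and Yin, 2017], convergence of the iterates in [Davis, 2016], and locally chosen step-sizes in [Ubl and Hale, 2022]. The second order results fall into two groups.

### A. Algorithms without Delays

Lee et al. [2016, 2019] showed that the gradient algorithm avoids strict saddles from almost every initial point when the step-size is below the inverse of the Lipschitz constant of the gradient. Muşat and Boumal [2025] extended this to almost every step-size. Their later theorem for time-varying iterations [Muşat and Boumal, 2026] requires a splitting into unstable and center-stable subspaces common to all steps. It also requires that preimages of null sets be null. Both requirements can fail when the state includes delayed values.

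The closest result to ours is that of Chen, Li and Lu [2021], who use random step-sizes in randomized coordinate descent. They allow every initial point that is not itself a strict saddle. They assume nondegenerate saddles and a condition on a random unstable subspace, which they verify when the Hessian has no zero off-diagonal entry. Chen, Li and Li [2025] treat randomized coordinate descent from almost every initial point.

### B. Algorithms with Delays

Wang, Shen and Zhao [2019] and Bornstein et al. [2022] obtain approximate second order stationarity for asynchronous algorithms with added perturbations, under a global delay bound. They give iteration counts, whereas our results are asymptotic. On the other hand, we use no additive perturbation, and we retain the link-by-link condition of [Tsitsiklis and Athans, 1983]. Our main theorem holds from every initial point and allows degenerate and nonisolated saddles.

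The principle behind it is as follows. Near a saddle, two runs whose recent histories differ by a constant displacement in a direction of negative curvature must separate. Random step-sizes make such displacements available, because changing one early step while holding all other steps fixed translates the entire later history.

Several ingredients of the proofs are borrowed. Lyapunov functions that include recent steps are standard; see [Sun, Hannah and Yin, 2017]. Energy arguments for instability appear in [Lee et al., 2019] and [Chen, Li and Lu, 2021], and the comparison of two displaced runs in [Jin et al., 2017]. Our analysis of constant step-sizes draws on the small-delay theory of Ryabov and Driver [Driver, 1976], on nonoscillation theory [Győri and Ladas, 1991], and on the Jacobian argument of [Muşat and Boumal, 2025].

## 3. A Distributed Gradient Algorithm with Random Step-Sizes

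Let $J=\sum_k J^k$ be a finite sum of twice continuously differentiable functions on $R^M$, and let $J$ be bounded below. Write $\partial_i$ and $\partial_{ij}$ for partial derivatives. We are given symmetric nonnegative matrices $K$ and $K^k$ such that, on $R^M$,

$$|\partial_{ij}J|\le K_{ij},\qquad |\partial_{ij}J^k|\le K^k_{ij},\qquad K_{ij}\le \bar K_{ij}:=\sum_kK^k_{ij}. \tag{3.1}$$

With $x(n)=x(0)$ for $n<0$, the algorithm is

$$x_i(n+1)=x_i(n)-a_i(n)\,\gamma_i(n)\,g_i(n), \tag{3.2}$$

$$g_i(n)=\sum_k\partial_iJ^k\Big(x_1\big(n-d^k_{i1}(n)\big),\dots,x_M\big(n-d^k_{iM}(n)\big)\Big). \tag{3.3}$$

Here $a_i(n)$ is $1$ if decision maker $i$ is active at time $n$, and $0$ if he is idle. The numbers $a_i(n)$ and the integer delays $d^k_{ij}(n)$ form the *schedule*.

**Assumption:** The schedule is fixed in advance. For some integers $T^k_{ij}$ and $B\ge1$, and some positive constants $\underline\gamma$ and $\gamma_i$,

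$$0\le d^k_{ij}(n)\le T^k_{ij}\le B,\qquad \underline\gamma\le\gamma_i(n)\le\gamma_i . \tag{3.4}$$

Each decision maker is active at least once in any $B+1$ consecutive times.

Let $\Gamma=\operatorname{diag}(\gamma_i)$ and $D_{ij}=\sum_kK^k_{ij}T^k_{ij}$. The convergence condition is that, for some positive $w_1,\dots,w_M$,

$$\frac{2w_i}{\gamma_i}>\sum_j\big(K_{ij}+D_{ij}+D_{ji}\big)w_j,\qquad \forall i. \tag{3.5}$$

The algorithm of [Tsitsiklis and Athans, 1983] is the case

$$a_i(n)=1,\qquad d^k_{ij}(n)=n-p^{jk}\big(q^{ki}(n)\big),\qquad T^k_{ij}=P^{jk}+Q^{ki}. \tag{3.6}$$

Here $p^{jk}(n)\ge n-P^{jk}$ is the sending time of the value of $x_j$ held by decision maker $k$, and $q^{ki}(n)\ge n-Q^{ki}$ is the sending time of the value of $\partial_iJ^k$ held by decision maker $i$. Delays that play no role in (3.3) are set to zero. With $w_i=1$, condition (3.5) is exactly their condition (3.13). Other weights amount to a change of units.

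We say that a symmetric matrix is *irreducible* if the graph of its nonzero off-diagonal entries is connected. The following is our main result.

**Theorem 3.1:** Suppose that (3.5) holds and that the step-sizes $\gamma_i(n)$ are independent random variables, each having a density. Fix any schedule and any $x(0)$. Let $I$ be the random set of those $i$ for which $x_i(n)$ changes at least once. Then $\nabla J(x(n))\to0$. Moreover, with probability one, if $x(n)$ converges to a point $x^*$, then $H=\nabla^2J(x^*)$ satisfies

$$(H_{ij})_{i,j\in I}\ \text{ is positive semidefinite},\qquad H_{ij}=0\quad\forall i\notin I,\ \forall j\in I. \tag{3.7}$$

In addition, each of the following events has probability zero:

(a) every component changes at least once, and $x(n)$ converges to a strict saddle;

(b) $x(n)$ converges to a strict saddle $x^*\ne x(0)$ whose Hessian is irreducible;

(c) $x(n)$ converges to a strict saddle, provided that $x(0)$ lies outside a certain set of Lebesgue measure zero.

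No lower bound on the fluctuations is required. For example, $\gamma_i(n)$ may be uniform on $[(1-\theta_n)\gamma_i,\gamma_i]$, where $\theta_n\in(0,1/2]$ tends to zero as fast as desired. In the model (3.6), every component changes at the first step if no partial derivative of $J$ vanishes at $x(0)$.

**Corollary 3.1:** Suppose also that $J$ has bounded sublevel sets, and either is real analytic or has isolated stationary points. Then $x(n)$ converges. Almost surely on the event that every component changes, the limit has zero gradient and a positive semidefinite Hessian. If every stationary point is a local minimum or a strict saddle, this limit is a local minimum.

### Constant Step-Sizes

We next ask how much survives when $\gamma_i(n)=\gamma_i$. Let $\rho$ denote the spectral radius, and define

$$A_{ij}(r)=\gamma_i\sum_kK^k_{ij}\,r^{-T^k_{ij}},\qquad \kappa=\inf_{0<r<1}\frac{\rho(A(r))}{1-r}. \tag{3.8}$$

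Multiplying all step-sizes by a constant multiplies $\kappa$ by that constant.

**Theorem 3.2:** Let the step-sizes be constant.

(a) If $\kappa<1$, then (3.5) holds and, for every schedule, the initial points from which $x(n)$ converges to a strict saddle form a null set.

(b) Suppose that $K=\bar K$ is irreducible. Suppose also that there are nonempty sets $S_k$, covering $\{1,\dots,M\}$, such that $K^k_{ij}>0$ exactly when $i,j\in S_k$. If $\kappa>1$, then there are smooth costs satisfying (3.1), and a schedule, for which a nonempty open set of initial points converges to a nondegenerate strict saddle. Each $J^k$ depends only on the variables in $S_k$, and $J$ has bounded sublevel sets. If $T^k_{ij}$ is as in (3.6), the schedule has the form (3.6).

Above this threshold, something can still be said for typical step-sizes. Call $N$ a *renewal time* if no value overwritten before time $N$ is used from time $N$ on. Formally, for all $n\ge N$ and all $i,j,k$, decision maker $j$ is idle at every time $m\ge0$ with $n-d^k_{ij}(n)\le m<N$.

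**Theorem 3.3:** Let every $J^k$ be real analytic. There is a null set $Z\subset R^M$, depending only on the costs, with the following property. If the constant step-sizes $(\gamma_1,\dots,\gamma_M)\notin Z$ satisfy (3.5), and the schedule has infinitely many renewal times, then the initial points from which $x(n)$ converges to a strict saddle form a null set.

The proofs are given in the Appendix. Some remarks on the scope of the results follow.

1. The convergence of the gradient to zero, and the convergence of the iterates in Corollary 3.1, follow from known arguments. The new part of Theorem 3.1 is its second order conclusion.

2. The set $I$ cannot be removed from (3.7). If each $J^k$ is a sum of functions of single variables, a decision maker who starts at a maximum of his own part of $J$ stays there. Theorem 3.1 says that convergence to a strict saddle requires such a motionless group, decoupled from the others to second order.

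3. The schedule may be random if it is independent of the step-sizes and of a random initial point: one simply conditions on it. We make no claim for schedules that react to the iterates, or that leave a decision maker idle for unboundedly long periods.

4. We do not decide the case $\kappa=1$, or whether Theorem 3.3 holds without renewal times.

## 4. Implications for Organizational Design

Condition (3.5) tells a designer that divisions may communicate at intervals inversely proportional to their coupling. Our results show when this rule also protects the organization from settling at a strict saddle.

Consider two divisions in the model (3.6), with $\gamma_1=\gamma_2=1/2$, $K=\bar K$, and

$$K^1=\begin{pmatrix}1&\chi\\ \chi&\chi\end{pmatrix},\qquad K^2=\begin{pmatrix}\chi&\chi\\ \chi&1\end{pmatrix},$$

where $\chi>0$ is small. Let the bounds $P$ and $Q$ equal $\tau$ between the divisions, and zero within each division. Condition (3.5), with $w_i=1$, reads $4>1+3\chi+8\chi\tau$. Thus Theorem 3.1 applies whenever

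$$\tau<\frac{3(1-\chi)}{8\chi}. \tag{4.1}$$

For constant step-sizes, we have

$$\rho(A(r))=\tfrac12\big(1+2\chi r^{-\tau}+\chi r^{-2\tau}\big).$$

The ratio in (3.8) is at least $3/2$ for $r\ge2/3$, and at least $\frac12(1+\chi(9/4)^\tau)$ for $r<2/3$. Hence $\kappa>1$ if $\chi(9/4)^\tau>1$. Conversely, the choice $r=1/4$ gives $\kappa<1$ if $6\chi\,16^\tau<1$.

A worst-case guarantee with constant step-sizes therefore permits delays only of order $\log(1/\chi)$, even with a random initial point. With fluctuating step-sizes, delays of order $1/\chi$ are permitted. For $\chi=10^{-3}$, constant step-sizes can fail at $\tau=9$, while (4.1) allows $\tau=374$. The fluctuations require no coordination and no further messages.

## 5. Conclusions

The condition of Tsitsiklis and Athans guarantees more than stationarity when the step-sizes fluctuate independently and the schedule does not react to the iterates. From any initial point, the algorithm almost surely avoids strict saddles, unless some group of decision makers never moves and is decoupled from the rest at the limit.

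With constant step-sizes, the worst case is governed by the smaller range $\kappa<1$, in which delays enter exponentially. Bounds on the time spent near a saddle remain a subject for further work.

## Appendix: Proofs

For a sequence $y(n)$ in $R^M$, its *window* is $Y(n)=(y(n-B),\dots,y(n))$. We write $X(n)$ for the window of $x$, and $\mathbf v=(v,\dots,v)$ for a constant window. Given the schedule and the step-sizes, $X(N)$ determines all later iterates.

The letters $C,c$ denote positive constants that may change from line to line. They do not depend on time, on the schedule, or on the step-sizes chosen within (3.4). Condition (3.5) is assumed in Lemmas A.1 and A.2.

### A.1 Descent

**Lemma A.1:** There are positive constants $\sigma$, $b_{jm}$ and $C$ with the following property. Let $F$ be twice continuously differentiable, with $|\partial_{ij}F|\le K_{ij}$. Let $y(n)$, $n\ge N-B$, have steps $s(n)=y(n+1)-y(n)$. Suppose that, for $n\ge N$, we have $s_i(n)=0$ when $i$ is idle, and otherwise

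$$\Big|\frac{s_i(n)}{\gamma_i(n)}+\partial_iF(y(n))\Big|\le\sum_{k,j}K^k_{ij}\sum_{m=1}^{T^k_{ij}}|s_j(n-m)|+e(n), \tag{A.1}$$

where $e(n)\ge0$. Define

$$V(n)=F(y(n))+\sum_j\sum_{m=1}^Bb_{jm}s_j(n-m)^2,$$

$$R(n)^2=\sum_{m=-B}^B\|s(n+m)\|^2,\qquad E(n)=\max_{0\le m\le B}e(n+m).$$

Then, for $n\ge N$,

$$V(n+1)\le V(n)-\sigma\sum_{m=0}^B\|s(n-m)\|^2+e(n)\sum_i|s_i(n)|, \tag{A.2}$$

$$V(n+B+1)\le V(n)-\sigma R(n)^2+CR(n)E(n), \tag{A.3}$$

$$\|\nabla F(y(n))\|\le C\big(R(n)+E(n)\big). \tag{A.4}$$

**Proof:** By (3.5), we may choose $\sigma>0$ so that

$$(B+1)\sigma\le\frac1{\gamma_i}-\frac12\sum_j(K_{ij}+D_{ij}+D_{ji})\frac{w_j}{w_i},\qquad\forall i.$$

Set

$$\beta_{jm}=\frac12\sum_{i,k:\;T^k_{ij}\ge m}K^k_{ij}\frac{w_i}{w_j},\qquad b_{jm}=\sum_{l=m}^B(\beta_{jl}+\sigma).$$

Taylor's theorem, (A.1), and the inequality $2|\xi\eta|\le\xi^2w_j/w_i+\eta^2w_i/w_j$ give

$$\begin{aligned}F(y(n+1))-F(y(n))\le{}&-\sum_i\Big[\frac1{\gamma_i}-\frac12\sum_j(K_{ij}+D_{ij})\frac{w_j}{w_i}\Big]s_i(n)^2\\&+\sum_{j,m}\beta_{jm}s_j(n-m)^2+e(n)\sum_i|s_i(n)|.\end{aligned}$$

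The other term of $V$ changes by

$$\sum_ib_{i1}s_i(n)^2-\sum_{j,m}(\beta_{jm}+\sigma)s_j(n-m)^2,$$

and $b_{i1}=\frac12\sum_jD_{ji}w_j/w_i+B\sigma$. Adding proves (A.2). Summing (A.2) over $B+1$ consecutive times proves (A.3).

For each $i$, choose $m\in[n,n+B]$ at which $i$ is active. By (A.1) and $\gamma_i(m)\ge\underline\gamma$, we have $|\partial_iF(y(m))|\le CR(n)+E(n)$. Also $|\partial_iF(y(n))-\partial_iF(y(m))|\le CR(n)$. This proves (A.4). ∎

By (3.1), the iterates $x(n)$ satisfy (A.1) with $F=J$, $N=0$ and $e=0$. Hence

$$\inf J\le J(x(n))\le V(n)\le V(0)=J(x(0)),$$

and $\sum_n\|s(n)\|^2<\infty$. By (A.4), $\nabla J(x(n))\to0$.

### A.2 Separation of Runs

Differences of runs, and derivatives of runs with respect to $x(0)$, satisfy linear equations of the form

$$y(n+1)=y(n)-(\mathcal Hy)(n),\qquad(\mathcal Hy)_i(n)=a_i(n)\gamma_i(n)\sum_{k,j}h^k_{ij}(n)\,y_j\big(n-d^k_{ij}(n)\big). \tag{A.5}$$

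**Lemma A.2:** Let $H=\nabla^2J(\bar x)$ and $v^\top Hv<0$. There are a closed cube $U$ centered at $\bar x$ with sides parallel to the axes, a quadratic form $W$ on windows with $W(\mathbf v)<0$, and $c>0$, such that the following holds. Suppose that $y$ satisfies (A.5) for $n\ge N$, that each $h^k_{ij}(n)$, $n\ge N$, is a value of $\partial_{ij}J^k$ on $U$, and that $W(Y(N))<0$. Then, at the times $n_l=N+l(B+1)$, $l\ge1$,

$$W(Y(n_l))\le-c\|Y(n_l)\|^2,\qquad\|Y(n_l)\|\to\infty. \tag{A.6}$$

**Proof:** Let $\varepsilon\in(0,1]$, and choose $U$ so small that every $\partial_{ij}J^k$ differs on $U$ by at most $\varepsilon$ from its value at $\bar x$. The constants $C,C_1,C_2$ below do not depend on $\varepsilon$.

Replace each coefficient in (A.5) by its value at $\bar x$, and regard the remainder as an error. Then (A.1) holds for $F(y)=\frac12y^\top Hy$, with

$$E(n)\le C\varepsilon\big(\|y(n)\|+R(n)\big).$$

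The corresponding $V(n)$ is a quadratic form in $Y(n)$. Define

$$W(Y(n))=V(n)+\varepsilon\|y(n)\|^2.$$

For small $\varepsilon$, we have $W(\mathbf v)=\frac12v^\top Hv+\varepsilon\|v\|^2<0$.

Suppose that $W(Y(n))<0$, and abbreviate $y=y(n)$, $R=R(n)$, $n'=n+B+1$. Diagonalizing $H$ shows that $|y^\top Hy|\le C\|Hy\|^2$, whether or not $H$ is singular. Thus (A.4) gives

$$\varepsilon\|y\|^2<-V(n)\le-\tfrac12y^\top Hy\le C\|Hy\|^2\le C_1\big(R^2+\varepsilon^2\|y\|^2\big).$$

If $C_1\varepsilon\le1/2$, it follows that

$$\|y\|\le(2C_1/\varepsilon)^{1/2}R. \tag{A.7}$$

Every entry of $Y(n')$ is within $\sqrt{B+1}\,R$ of $y$. By (A.3) and (A.7),

$$W(Y(n'))-W(Y(n))\le-\sigma R^2+C\varepsilon R(\|y\|+R)\le\big(-\sigma+C_2\sqrt\varepsilon\big)R^2.$$

Fix $\varepsilon$ small enough for the preceding requirements and for $C_2\sqrt\varepsilon\le\sigma/2$. By (A.7), $\|Y(n')\|$ is then at most a constant times $R$. Therefore

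$$W(Y(n'))\le W(Y(n))-c\|Y(n')\|^2.$$

Induction gives the first part of (A.6), and also $W(Y(n_l))\le W(Y(N))<0$. The latter bounds $\|Y(n_l)\|$ away from zero. Consequently $W(Y(n_l))\to-\infty$, and so $\|Y(n_l)\|\to\infty$. ∎

Consider two runs $x,x'$ that use the same schedule and step-sizes from time $N$ on, and that lie in $U$ at all times $n\ge N-B$. Since $U$ is a product of intervals, the arguments in (3.3) also lie in $U$ for $n\ge N$. By the mean value theorem, $x'-x$ satisfies (A.5) with coefficients as in Lemma A.2. This difference is bounded, so

$$W\big(X'(n)-X(n)\big)\ge0,\qquad\forall n\ge N. \tag{A.8}$$

Let $\mathcal E(U,N)$ be the set of windows at time $N$ for which the run lies in $U$ at all times $n\ge N-B$. It depends on the step-sizes only from time $N$ on, and membership is a closed condition jointly in the window and those step-sizes. By (A.8),

$$\mathcal E(U,N)\ \text{ meets each line parallel to }\mathbf v\text{ in at most one point}. \tag{A.9}$$

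We use the following covering argument, as in [Lee et al., 2019]. Given any set of points $\bar x$, each with a direction $v$ as in Lemma A.2, the interiors of countably many of the cubes cover the set. A run converging to a point of the set has $X(N)\in\mathcal E(U,N)$ for one of these cubes and all large $N$.

### A.3 Random Step-Sizes

**Lemma A.3:** Let the step-sizes be independent and have densities. Let $v\ne0$, and let $\mathcal E$ be a Borel set of windows that meets each line parallel to $\mathbf v$ in an at most countable set.

(i) For any fixed $x(0)$, the following event has probability zero: $X(N)\in\mathcal E$, and for each $i$ with $v_i\ne0$ there is a time $n_i<N-B$ with $x_i(n_i+1)\ne x_i(n_i)$.

(ii) If $x(0)$ has a density and is independent of the step-sizes, then $X(N)\in\mathcal E$ has probability zero.

**Proof:** Let $\nu$ be the sum of Lebesgue measure on $R$ and the unit mass at zero. Write $s(n)=x(n+1)-x(n)$. The point $x(0)$ and the steps before time $n$ determine $g(n)$. Conditionally on them, the variables $s_i(n)=-a_i(n)\gamma_i(n)g_i(n)$ are independent, and each is either identically zero or has a density. By induction, for fixed $x(0)$ the law of $(s(0),\dots,s(N-1))$ is absolutely continuous with respect to $\nu^{\otimes MN}$.

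For (i), there are finitely many choices of the times $n_i$, so fix one. It suffices to show that the set of step sequences with all $s_i(n_i)\ne0$ and $X(N)\in\mathcal E$ is null for $\nu^{\otimes MN}$. For this purpose the steps are free coordinates, and $x(m)=x(0)+\sum_{n<m}s(n)$.

Fix all coordinates except the $s_i(n_i)$. Where these are nonzero, their reference measure is Lebesgue measure. Adding $tv_i$ to each $s_i(n_i)$ translates $X(N)$ by $t\mathbf v$, because $n_i<N-B$. The section under consideration therefore meets each line in one fixed direction in an at most countable set. Fubini's theorem shows first that the section is null, and then that the whole set is null.

For (ii), the joint law of $x(0)$ and the steps is absolutely continuous with respect to the product of Lebesgue measure and $\nu^{\otimes MN}$. Fix all steps and apply the same argument to translations of $x(0)$ along $v$. ∎

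**Proof of Theorem 3.1:** We have already shown that $\nabla J(x(n))\to0$.

Fix a nonempty set $S\subset\{1,\dots,M\}$. Consider all points at which the principal submatrix of $\nabla^2J$ indexed by $S$ is not positive semidefinite. At each, choose a direction $v$ of negative curvature supported in $S$, and apply the covering argument.

Suppose that $I=S$ and that the run converges to one of these points. Then, for one of countably many pairs $(U,N)$, we have $X(N)\in\mathcal E(U,N)$, and every $i\in S$ has taken a nonzero step before time $N-B$. Condition on the step-sizes from time $N$ on. This fixes $\mathcal E(U,N)$ and does not affect the law of the earlier steps. By (A.9) and Lemma A.3(i), the event has probability zero. A countable union proves the first part of (3.7).

For the second part, write $g_i(n)=G_{i,n}(X(n))$, where $G_{i,n}$ is a deterministic, continuously differentiable function. Let $\mathbf e_j$ be the constant window formed from the $j$-th unit vector. The set

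$$\big\{X:\ G_{i,n}(X)=0,\ \ \nabla G_{i,n}(X)^\top\mathbf e_j\ne0\big\}$$

meets each line parallel to $\mathbf e_j$ in isolated points. By Lemma A.3(i), the following holds almost surely, for all $i,j,n$ at once: if $j$ has taken a nonzero step before time $n-B$ and $g_i(n)=0$, then $\nabla G_{i,n}(X(n))^\top\mathbf e_j=0$.

Let $i\notin I$ and $j\in I$. Then $g_i(n)=0$ at each of the infinitely many times at which $i$ is active. At all sufficiently late such times,

$$\sum_k\partial_{ij}J^k\big(\hat x^{k,i}(n)\big)=0,$$

where $\hat x^{k,i}(n)$ is the argument of $\partial_iJ^k$ in (3.3). If $x(n)\to x^*$, these arguments also converge to $x^*$. Hence $H_{ij}=0$, and (3.7) is proved.

Statement (a) is immediate. If $H$ is irreducible, (3.7) forces $I$ to be empty or to contain every index. In the first case $x^*=x(0)$, and in the second $H$ is positive semidefinite. This proves (b).

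For (c), give $x(0)$ an independent standard Gaussian law, and cover the set of all strict saddles. The same conditioning, with Lemma A.3(ii), shows that convergence to a strict saddle has probability zero. Fubini's theorem gives (c). ∎

**Proof of Corollary 3.1:** Only convergence remains to be shown. The iterates are bounded and their steps tend to zero. Their limit points therefore form a compact connected set of stationary points. This settles the case of isolated stationary points.

For analytic $J$ we follow [Absil, Mahony and Andrews, 2005] and [Davis, 2016]. The Łojasiewicz inequality states that, near any stationary point $\bar x$, we have $|J-J(\bar x)|^\theta\le C\|\nabla J\|$ for some $C$ and some $\theta\in[1/2,1)$. In this proof the constants may depend on the run.

Let $J^*=\lim V(n)=\lim J(x(n))$, and put $\Delta_n=V(n)-J^*\ge0$. By compactness, one pair $C,\theta$ serves near all limit points. Together with (A.4), this gives $\Delta_n^\theta\le CR(n)$ for large $n$. Concavity and (A.3) give

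$$\Delta_n^{1-\theta}-\Delta_{n+B+1}^{1-\theta}\ge cR(n).$$

This also holds if $\Delta_n=0$, since then $R(n)=0$. Summation shows that $\sum_n\|s(n)\|<\infty$. ∎

### A.4 Constant Step-Sizes

**Proof of Theorem 3.2(a):** Choose $r,\lambda\in(0,1)$ with $\rho(A(r))<\lambda(1-r)$. Let $\mathbf 1$ be the vector of ones. The vector $\omega=(\lambda(1-r)\,\mathrm{Id}-A(r))^{-1}\mathbf 1$ is positive and satisfies

$$A(r)\omega\le\lambda(1-r)\omega. \tag{A.10}$$

We first verify (3.5). For $t=(T^k_{ij}+T^k_{ji})/2$, we have $(1-r)r^t\le\int_r^1\xi^t\,d\xi\le1/(1+t)$. Therefore, for $z\in R^M$,

$$(1+2t)|z_iz_j|\le\frac{2r^{-t}}{1-r}|z_iz_j|\le\frac1{1-r}\Big(r^{-T^k_{ij}}\frac{\omega_j}{\omega_i}z_i^2+r^{-T^k_{ji}}\frac{\omega_i}{\omega_j}z_j^2\Big).$$

Multiply by $K^k_{ij}$, sum, and use (A.10). This gives

$$|z^\top(K+D+D^\top)z|\le2\lambda\,z^\top\Gamma^{-1}z.$$

Thus the nonnegative matrix $\Lambda=\frac12\Gamma(K+D+D^\top)$ has spectral radius below one, and $w=(\mathrm{Id}-\Lambda)^{-1}\mathbf 1$ satisfies (3.5).

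By the covering argument, it remains to show that each closed set

$$\Omega=\{x(0):X(N)\in\mathcal E(U,N)\}$$

is null. Fix $x^0\in\Omega$, and let (A.5) be the linearization along its run. Let $y(n)=v$ for $n\le N$, and let $y$ satisfy (A.5) for $n\ge N$. Then (A.6) holds, and the residual

$$f(n)=y(n+1)-y(n)+(\mathcal Hy)(n)$$

vanishes for $n\ge N$.

We correct $y$ to obtain a solution starting at time zero. Consider sequences $u(n)$, $n\ge0$, extended by $u(n)=u(0)$ for $n<0$, with finite norm

$$\|u\|_*=\sup_{i,\;n\ge0}\frac{|u_i(n)|}{\omega_ir^n}.$$

By (A.10), $|(\mathcal Hu)_i(n)|\le\lambda(1-r)\omega_ir^n\|u\|_*$. Hence the map

$$u\mapsto\Big(\sum_{m\ge n}\big[(\mathcal Hu)(m)+f(m)\big]\Big)_{n\ge0}$$

is a contraction of this Banach space. For its fixed point $u$, the sequence $\tilde y=y+u$ satisfies (A.5) for all $n\ge0$ and is constant for $n\le0$. It is therefore the derivative of the run with respect to $x(0)$ in the direction $\tilde y(0)$.

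Since $u$ is bounded, (A.6) implies that $W(\tilde Y(n_l))<0$ for some $l$. The window $X(n_l)$ is a continuously differentiable function of $x(0)$. It follows that

$$W\big(X(n_l;x^0+h)-X(n_l;x^0)\big)<0$$

for all small nonzero $h$ in an open cone around $\tilde y(0)$. By (A.8), these points $x^0+h$ lie outside $\Omega$. Thus no point of $\Omega$ is a point of density one, and the Lebesgue density theorem shows that $\Omega$ is null. ∎

**Proof of Theorem 3.2(b):** For $t\in(0,1)$, consider the recursion

$$u_i(n+1)=u_i(n)-t\gamma_i\sum_{k,j}K^k_{ij}\,u_j(n-T^k_{ij}),\qquad u(n)=u(0)\ \text{ for }n<0. \tag{A.11}$$

This is the algorithm with maximal delays for the costs $\frac t2x^\top K^kx$. Define a nonnegative matrix $L_N$, acting on $(u(0),\dots,u(N-1))$, by

$$(L_Nu)_i(n)=\sum_{m=n}^{N-1}\gamma_i\sum_{k,j}K^k_{ij}\,u_j(m-T^k_{ij}).$$

A sequence solves (A.11) up to time $N$ if and only if

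$$u(n)=u(N)+t(L_Nu)(n),\qquad0\le n<N. \tag{A.12}$$

A solution that is nonnegative up to time $N$ is nonincreasing, and so $u(n)\ge t\Gamma\bar Ku(n)$ for $n<N$. By irreducibility,

$$\min_iu_i(n)\ge c\max_iu_i(n),\qquad n<N, \tag{A.13}$$

where $c$ depends only on $t$, $\Gamma$ and $\bar K$.

*Step 1: $\rho(L_N)>1$ for some $N$.* Suppose not, and fix $t\in(1/\kappa,1)$. For every $N$, the Neumann series for (A.12) gives a positive solution up to time $N$, with $u(N)=\mathbf 1$. Normalize so that $\|u(0)\|=1$, and pass to a subsequence along which $u(0)$ converges. This produces a solution that is nonnegative at all times. It never vanishes, since $u(N)=0$ would make $1/t>1$ an eigenvalue of $L_N$. By (A.13), all its components are positive and comparable.

The generating function $\hat u(z)=\sum_{n\ge0}u(n)z^n$ is rational, because (A.11) has constant coefficients. Its components are not polynomials, and they have a common radius of convergence $z_0\in[1,\infty)$. Each has a pole of modulus $z_0$ and positive coefficients, so each tends to infinity as $z\uparrow z_0$.

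Multiplying (A.11) by $z^n$ and summing gives, for $0<z<z_0$,

$$tA(1/z)\,\hat u(z)\le(1-1/z)\,\hat u(z)+u(0)/z.$$

Divide by $\|\hat u(z)\|$ and let $z\uparrow z_0$ along a subsequence. We obtain $tA(r)\omega\le(1-r)\omega$, where $r=1/z_0$ and $\omega$ is positive by (A.13). The left side is positive, so $r<1$. Hence $\kappa\le1/t$, a contradiction.

*Step 2: Collapse onto a hyperplane.* Take the smallest $N$ with $\rho(L_N)>1$, and now put $t=1/\rho(L_N)$. By the Perron–Frobenius theorem, $L_N$ has nonzero nonnegative right and left eigenvectors $u$ and $\pi$ for the eigenvalue $1/t$.

With $u(N)=0$, the sequence $u$ solves (A.11) up to time $N$. We have $u(N-1)\ne0$. This is clear if $N=1$; otherwise $u(N-1)=0$ would make $1/t$ an eigenvalue of $L_{N-1}$, contrary to minimality. Monotonicity and (A.13) give $u_i(n)>0$ for all $i$ and all $n<N$.

Let $\ell=\sum_{n<N}\pi(n)\ne0$. Multiplying (A.12) by $\pi^\top$ shows that every solution $x$ of (A.11) satisfies

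$$\ell^\top x(N)=0. \tag{A.14}$$

Apply $\pi^\top L_N=\pi^\top/t$ to the sequence that always equals the $j$-th unit vector. This gives $\ell_j/t\ge\sum_i\ell_i\gamma_i\bar K_{ij}$. By irreducibility, every $\ell_j$ is positive.

*Step 3: A saddle with this stable hyperplane.* Let $\phi=\Gamma\ell$, and define a symmetric matrix $\Theta$ by

$$x^\top\Theta x=\sum_{i<j:\ \bar K_{ij}>0}\Big(\frac{x_i}{\phi_i}-\frac{x_j}{\phi_j}\Big)^2.$$

The matrix $\Gamma\Theta$ is self-adjoint and positive semidefinite for the inner product $x^\top\Gamma^{-1}y$. Its kernel is spanned by $\phi$, and the orthogonal complement of the kernel is $\Pi=\{x:\ell^\top x=0\}$.

Put $H=\varepsilon(\Theta-\beta\Gamma^{-1})$, where $\beta>0$ is smaller than every positive eigenvalue of $\Gamma\Theta$. Then $H$ is nonsingular and has one negative eigenvalue. For small $\varepsilon>0$, we have $|H_{ij}|\le t\bar K_{ij}$, and $\mathrm{Id}-\Gamma H$ is a contraction of $\Pi$ in the above inner product. Set $H^k_{ij}=H_{ij}K^k_{ij}/\bar K_{ij}$ when $\bar K_{ij}>0$, and $H^k_{ij}=0$ otherwise. Then $\sum_kH^k=H$ and $|H^k_{ij}|\le tK^k_{ij}$.

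*Step 4: The costs.* Let $\zeta=(x_j)_{j\in S_k}$, and restrict the matrices below to $S_k$. Put $\alpha_1=\frac12\min_iu_i(N-1)$ and $\alpha_2=2\|u(0)\|$. Choose a smooth path $C^k(\xi)$, $\xi\in R$, in the convex hull of

$$H^k,\qquad tK^k,\qquad t\operatorname{diag}(K^k_{ii}).$$

We require it to equal the first matrix near $-\infty$, the second on $[\ln\alpha_1,\ln\alpha_2]$, and the third near $+\infty$. By making the two transitions long, we can bound its first two derivatives by any prescribed $\eta>0$. Define

$$J^k(x)=\tfrac12\,\zeta^\top C^k(\ln\|\zeta\|)\,\zeta,$$

with value zero at $\zeta=0$. This function is smooth, since it is quadratic near $\zeta=0$.

The first and second derivatives of $\ln\|\zeta\|$ are $O(\|\zeta\|^{-1})$ and $O(\|\zeta\|^{-2})$, respectively. The Hessian of $J^k$ in the variables $\zeta$ is therefore $C^k(\ln\|\zeta\|)+O(\eta)$, uniformly in $\zeta$. Since $t<1$ and $K^k$ is positive on $S_k\times S_k$, the bounds (3.1) hold for small $\eta$.

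Each $J^k$ is bounded below and tends to infinity with $\|\zeta\|$. As the $S_k$ cover all indices, $J$ has bounded sublevel sets. Near the origin, $J(x)=\frac12x^\top Hx$.

*Step 5: The run.* Let everyone be active at all times. Use the delays $T^k_{ij}$ for $n<N$, and zero delays afterwards. In the model (3.6), this is achieved by

$$p^{jk}(n)=\max(0,n-P^{jk}),\qquad q^{ki}(n)=\max(0,n-Q^{ki})$$

for $n<N$, and by $p^{jk}(n)=q^{ki}(n)=n$ for $n\ge N$.

Along $u$, all arguments read before time $N$ satisfy $\alpha_1<\|\zeta\|<\alpha_2$. Hence, for all $x(0)$ in a small open neighborhood of $u(0)$, the algorithm follows (A.11) up to time $N$. Then $x(N)$ is close to zero and, by (A.14), lies in $\Pi$. From that time on, $x(n+1)=(\mathrm{Id}-\Gamma H)x(n)$, and so $x(n)\to0$. ∎

**Proof of Theorem 3.3:** For a schedule up to time $N$, let $\Psi(\gamma,x(0))$ be the Jacobian determinant of the map $x(0)\mapsto x(N)$. It is real analytic on $R^{2M}$ and equals one when $\gamma=0$. The zero set of a real analytic function on a Euclidean space is null unless the function vanishes identically. Thus $\{\gamma:\Psi(\gamma,0)=0\}$ is null. Let $Z$ be the union of these sets over the countably many finite schedules.

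Fix $\gamma\notin Z$. For each $N$, the function $\Psi(\gamma,\cdot)$ is nonzero almost everywhere. Away from its zeros, $x(0)\mapsto x(N)$ is a local diffeomorphism. Preimages of null sets under this map are therefore null.

Cover the strict saddles by countably many cubes as before. A run converging to a strict saddle stays in one of these cubes $U$ from some renewal time $N$ on. Its future is the same as if its window at time $N$ were $(x(N),\dots,x(N))$. Hence $x(N)$ belongs to

$$\{\xi\in R^M:(\xi,\dots,\xi)\in\mathcal E(U,N)\}.$$

By (A.9), this closed set meets each line parallel to $v$ at most once. It is therefore null, and so is its preimage. A countable union over $U$ and $N$ completes the proof. ∎
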